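\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}

\begin{document}

\begin{center}
{\large \textbf{KURATOWSKI TYPE RESULTS FOR APPROXIMATION BY NEURAL NETWORKS WITH TWO WEIGHT DIRECTIONS}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\textbf{Abstract.} We ask which finite graphs can be drawn in the plane so that single hidden layer networks with weights on two fixed lines are dense in the continuous functions on the drawing. For graphs of maximum degree at most three, drawn with piecewise monotone edges, this is possible if and only if the graph contains no subdivision of $K_{3,3}$ or of the cube. For 3-connected cubic graphs we also solve the problem with polygonal edges. The two answers differ: some graphs on 20 vertices require curved edges.

\bigskip

\begin{center}
{\large \textbf{1. Introduction}}
\end{center}

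A basic question about a neural network model is on which sets it can approximate every continuous function. A network with one hidden layer computes a sum
\begin{equation*}
\sum_{i=1}^{r}c_{i}\sigma (\mathbf{w}^{i}\cdot \mathbf{x}-\theta _{i}).\tag{1.1}
\end{equation*}
Throughout, the activation function $\sigma$ is continuous and not a polynomial. If the parameters are unrestricted, the sums (1.1) are then dense in $C(X)$ for every compact $X$, by the theorem of Leshno, Lin, Pinkus and Schocken \cite{LLPS}.

Now let the weights lie in a finite union $W$ of lines through the origin, and the thresholds in an open interval $\Theta$. Denote the resulting space by $\mathcal{M}(\sigma ;W,\Theta )$. Ismailov and Sava\c{s} \cite{IS} characterized its density in $C(X)$ in terms of measures on $X$. For two lines they restated the criterion by means of the lightning bolt principle of Marshall and O'Farrell \cite{MO}. They noted that $X$ can have no interior, and their positive examples include monotone curves and pairs of parallel segments. This suggests a question about the shape of $X$, as opposed to its position. \textit{Which finite graphs can be drawn in the plane so that two weight directions give density?}

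The analogous question for exact representation has been answered. Skopenkov \cite{Sk} proved that a finite graph has a plane copy on which every continuous function equals $g(x)+h(y)$, with $g,h$ continuous, if and only if it contains no circle, no five-pointed star and no cross with branched ends. See \cite{St} for the background and \cite{Ku,RZ} for later developments. Only forests occur in that theorem, whereas density is possible on closed curves. On a convex curve it is governed by a circle map going back to John \cite{J}. Jaming and Kellay \cite{JK} used rotation numbers and wandering intervals of such maps to show that absolutely continuous measures on various curves are determined by two projections. We know of no earlier result on which graphs admit density.

Our purpose is to answer the question for graphs whose degrees are at most three. With piecewise monotone edges there is exactly one obstruction besides nonplanarity, namely the graph of the cube (Theorem 3.5). With polygonal edges there is a further obstruction, which we determine for 3-connected cubic graphs (Theorem 3.6).

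Several ideas are borrowed from one-dimensional dynamics. The constructions use the two mechanisms of \cite{JK} and Denjoy's blowing up of orbits \cite{D}. Lemma 2.1 is a local relative of the inequality for independent generators in \cite{GLP}. The deformation in Lemma 2.3 is modelled on the interpolation between monotone envelopes of a circle map \cite{ALM}, and the contraction argument in Lemma 2.4 is in the spirit of Sacksteder \cite{Sa}.

\bigskip

\begin{center}
{\large \textbf{2. Measure theoretic results}}
\end{center}

In this section we show that density severely restricts the chords of a closed curve. After a linear change of variables, $W$ is the union of the coordinate axes of $\mathbb{R}^2$. Call a finite signed measure \textit{orthogonal} if its projections to both axes vanish. By \cite[Theorem 2.4]{IS}, $\mathcal{M}(\sigma ;W,\Theta )$ is dense in $C(X)$ if and only if the compact set $X$ carries no nonzero orthogonal measure. We then call $X$ \textit{admissible}. Closed subsets of admissible sets are admissible.

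An arc is \textit{monotone} if each coordinate is strictly monotone or constant along it. A \textit{drawing} of a finite graph is a homeomorphic copy in the plane in which every edge consists of finitely many monotone arcs. It is \textit{polygonal} if these arcs are segments. In this section $X$ is an admissible drawing.

From now on, a line means a horizontal or vertical line. Let $\mathcal{F}$ be the graph whose vertices are the lines and whose edges are the points of $X$, each point joining the two lines through it. A \textit{walk} is a walk in $\mathcal{F}$, that is, a sequence $p_1,p_2,\dots$ in $X$ whose steps are alternately vertical and horizontal. Unlike in a lightning bolt, consecutive points may coincide. The projections of
\begin{equation*}
\mu_N=\frac1N\sum_{j=1}^N(-1)^{j+1}\delta_{p_j}
\end{equation*}
have norm at most $2/N$, and they vanish if the walk is closed. Admissibility therefore gives the following.

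\smallskip
(W1) A closed walk passes through each point equally often in the two directions. In particular, $\mathcal{F}$ is a forest.

(W2) For every infinite walk, $\mu_N\to0$ in the weak$^*$ topology.
\smallskip

A \textit{leg} is a germ of an arc in $X$ issuing from a point, called its \textit{base}. A \textit{ray} is a germ of a one-sided neighborhood of a point on one of the axes. We parametrize it by the distance $v>0$ from that point. A horizontal or vertical leg is called \textit{flat}, and it projects onto one ray. Every other leg projects homeomorphically onto two rays, and we regard it as an edge joining them. This defines a graph $\mathcal{G}$ on the set of rays. A path in $\mathcal{G}$ \textit{transports} each small value on its first ray, by a walk, to a value on its last ray. The transport is an increasing homeomorphism near $v=0$.

\bigskip

\textbf{Lemma 2.1.} \textit{1) The transport around a cycle of $\mathcal{G}$ has no small positive fixed point.}

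\textit{2) In each component of $\mathcal{G}$, the number of cycles plus the number of attached flat legs is at most one.}

\textit{3) Any $m$ legs project onto at least $m$ rays in total.}

\begin{proof}
Short representatives of distinct legs are disjoint except for their bases. Hence 1) follows from (W1).

If two flat legs are joined by a path, transport two different values along it. The two walks close up through the lines containing the flat legs, contrary to (W1). If a flat leg is joined to a cycle, go to the cycle, around it and back. By 1), this joins two different points of the flat leg, and again (W1) is violated.

Suppose a component has two cycles, and let $\ell$ be a leg of the first that is not in the second. At a ray of the second cycle we obtain two transports $h_1,h_2$, where $h_1$ uses $\ell$ exactly once and $h_2$ does not use it. Reversing them if necessary, we have $h_2(v)<v<h_1(v)$ for small $v>0$. Start from a small $\delta$, and repeatedly apply $h_1$ to values $v\le\delta$ and $h_2$ to values $v>\delta$. The values stay in $[h_2(\delta),h_1(\delta)]$, and the runs of $h_2$ have bounded length. The resulting walk visits a compact subarc of the interior of $\ell$ with positive lower frequency, and it traverses $\ell$ in one direction only. This contradicts (W2) and proves 2).

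Assertion 3) follows from 2) by counting edges in each component.
\end{proof}

By 1), the transport around a cycle in one of its two directions decreases all small values, and its iterates tend to $0$ uniformly. These small positive values form the \textit{basin} of the cycle.

Let $I\times J$ be the smallest axis-parallel rectangle containing $X$. A \textit{frame} consists of a simple closed curve $\Gamma\subset X$, four distinct \textit{marked points} $w,n,e,s\in\Gamma$, and four disjoint arcs in $X$, called \textit{tails}. The tails join $w,n,e,s$ to the left, upper, right and lower sides of the rectangle, respectively. They meet $\Gamma$ only at the marked points and may be single points. A rectangle has no disjoint left-right and top-bottom crossings, so the marked points divide $\Gamma$ into the \textit{quarters} $wn,ne,es,sw$. Let $Z$ be the part of $X$ on or inside $\Gamma$. A \textit{chord} is an arc in $Z$ meeting $\Gamma$ exactly in its two ends.

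Fix a frame. Let $U,D$ be its left-to-right arcs through $n,s$, and let $L,R$ be its bottom-to-top arcs through $w,e$. Each includes two tails, and $(U\cup D)\cap(L\cup R)=\Gamma$. A \textit{selection} consists of closed subsets $U',D',L',R'$ of these arcs with the following property. On each of $U',D'$ the coordinate $x$ is nondecreasing, has finite fibers and has image $I$, and the same holds for $y$ on $L',R'$, with image $J$. The \textit{standard selection} takes, on each arc, the closure of the set of points at which a value of the coordinate is attained for the first time.

A positive measure $\nu$ of mass $2$ on $(U'\cup D')\cap(L'\cup R')$ is \textit{balanced} if
\begin{equation*}
\nu=\nu_U+\nu_D=\nu_L+\nu_R,
\end{equation*}
where the summands are positive measures on the indicated arcs, $\nu_U,\nu_D$ have the same $x$-projection $\alpha$, and $\nu_L,\nu_R$ have the same $y$-projection $\beta$.

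A walk is \textit{regular} if it obeys the following rules. A vertical step from $p$ goes to $D'$ if $p$ lies on $U$ or on the tail of $n$, and to $U'$ otherwise. A horizontal step goes to $R'$ if $p$ lies on $L$ or on the tail of $w$, and to $L'$ otherwise. Such steps are always possible.

Finally, let $T$ consist of the marked points and all edges of $\mathcal{F}$ lying on paths between them. Since $\mathcal{F}$ is a forest, $T$ is finite.

\bigskip

\textbf{Lemma 2.2.} \textit{Fix a selection. For an infinite regular walk, every weak$^*$ limit point of $\frac2N\sum_{j\le N}\delta_{p_j}$ is balanced. All atoms of a balanced measure lie in $T$, and its nonatomic part is a multiple of a balanced measure.}

\begin{proof}
By (W2), the odd and even points have the same limit distribution. The limit is therefore carried by $(U'\cup D')\cap(L'\cup R')\subset\Gamma$. Apart from the first step, each vertical step has one end on $U$ or the tail of $n$, and the other on $D$ or the tail of $s$. The limit distributions of these ends are $\nu_U$ and $\nu_D$. The horizontal steps give $\nu_L$ and $\nu_R$.

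An unmarked atom $q$ of a balanced measure lies on only one of $U,D$ and only one of $L,R$. Hence, on each line through $q$, the other atoms have total mass at least $\nu(\{q\})$. If $q\notin T$, one of the two trees obtained by deleting $q$ from its component of $\mathcal{F}$ has no marked point. In that tree, the atoms at each given distance from $q$ have total mass at least $\nu(\{q\})$. This is impossible for a finite measure. The last assertion holds because the fibers are finite, so that projection commutes with taking the nonatomic part.
\end{proof}

Thus either there is a nonatomic balanced measure, or all balanced measures are carried by $T$. We treat these cases in turn.

\bigskip

\textbf{Lemma 2.3.} \textit{Assume the standard selection has a nonatomic balanced measure $\nu$. Then each quarter has positive measure, and the ends of each chord bound an arc of $\Gamma$ of measure zero. If $X$ is polygonal, there are no chords.}

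\begin{proof}
\textit{Step 1.} In this step the selection may be arbitrary. Let $t(p)\in\mathbb{R}/2\mathbb{Z}$ be the $\nu$-measure of the arc of $\Gamma$ from $w$ to $p$ in the direction $w,n,e,s$. Put $\lambda=\nu(wn)$, and write $|t|$ for the distance from $t$ to $2\mathbb{Z}$. Let $A,B$ be the distribution functions of $\alpha,\beta$. Monotonicity of the selection gives
\begin{equation*}
A(x)=|t|,\qquad B(y)=1-|t-\lambda|\tag{2.1}
\end{equation*}
on $\Gamma\cap(U'\cup D')$ and $\Gamma\cap(L'\cup R')$, respectively. If $q\lambda$ were an integer for some integer $q\geq1$, the nonzero measure $\sin(\pi qt)\,\nu$ would be orthogonal. So $\lambda$ is irrational. The quarters have the positive measures $\lambda,1-\lambda,\lambda,1-\lambda$.

Suppose $\nu'$ is balanced for some selection and (2.1) holds $\nu'$-almost everywhere. The image of $\nu'$ under $t$ is invariant under the reflections
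\begin{equation*}
u\mapsto-u,\qquad u\mapsto2\lambda-u.\tag{2.2}
\end{equation*}
Their composition is an irrational rotation, so this image is Lebesgue measure. Only countably many fibers of $t$ are nondegenerate, whence $\nu'=\nu$. In particular, a nonatomic balanced measure is the only balanced measure of its selection.

\textit{Step 2: (2.1) holds on all of $\Gamma$.} Return to the standard selection, and take $t\in[0,1]$ on $U\cap\Gamma$. Since $\nu_U$ is carried by first visits, $t\ge A(x)$ on $U\cap\Gamma$. Define $U''$ like $U'$, but with last visits. For $c\in I$, replacing $U'$ by
\begin{equation*}
U_c=(U'\cap\{x\le c\})\cup(U''\cap\{x\ge c\})
\end{equation*}
gives a selection. The set $\{(c,p):p\in U_c\}$ is closed. Hence the set $E$ of those $c$ for which $\nu$ remains balanced is closed, and it contains $\max I$.

We show that $E$ is open in $I$. As $c\to c_0\in E$, the balanced measures for $U_c$ tend to $\nu$, by compactness and uniqueness. So for $c$ near $c_0$ they are not carried by $T$. By Lemma 2.2 and Step 1, there is then a unique one, $\nu_c$. It is nonatomic and depends continuously on $c$. Its parameter $\lambda_c$ is continuous and always irrational, so $\lambda_c=\lambda$.

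Let $t_c$ be the function associated with $\nu_c$, and let $[u]$ denote the representative of $u$ in $(-1,1]$. We allow the value $-1$ for $[t],[t_c]$ on $D$ and for $[t-\lambda],[t_c-\lambda]$ on $L$, so that these functions are nonpositive there. Since $\lambda_c=\lambda$,
\begin{equation*}
[t]-[t_c]=[t-\lambda]-[t_c-\lambda].
\end{equation*}
The two terms containing $t_c$ have zero $\nu_c$-integral. So does $[t-\lambda]$, which equals $B(y)-1$ on $L'\cap\Gamma$ and $1-B(y)$ on $R'\cap\Gamma$. As $[t]=-A(x)$ on $D'\cap\Gamma$, we get
\begin{equation*}
0=\int[t]\,d\nu_c=\int_U(t-A(x))\,d\nu_c .
\end{equation*}
The last integrand is nonnegative. Thus (2.1) holds $\nu_c$-almost everywhere, and $\nu_c=\nu$.

Therefore $E=I$, and $\nu_U$ is carried by last visits as well. This gives $t\le A(x)$, and hence equality, on $U\cap\Gamma$. The arcs $D,L,R$ are treated in the same way.

\textit{Step 3: chords.} Let $K$ be a compact subarc of the interior of a chord. Take a walk whose vertical steps go to $K$ whenever possible and whose other steps are regular. By (W2), it visits $K$ with frequency zero. So its limit measures are still balanced, and they equal $\nu$. It follows that $\alpha$ vanishes on the interior of $x(K)$. Hence $A(x)$, and similarly $B(y)$, is constant along each chord. By (2.1), the pair $(A(x),B(y))$ determines $t$ on $\Gamma$. Thus both ends of a chord lie in one arc $\Gamma_u=t^{-1}(u)$, which has measure zero.

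\textit{Step 4: the polygonal case.} By Step 2 and the intermediate value theorem,
\begin{equation*}
x(\Gamma_u)=x(\Gamma_{-u})=x(\Gamma)\cap A^{-1}(|u|),\qquad
y(\Gamma_u)=y(\Gamma_{2\lambda-u})=y(\Gamma)\cap B^{-1}(1-|u-\lambda|).
\end{equation*}
Suppose a chord has its ends in $\Gamma_u$, and let $p$ be an interior point of it. Both lines through $p$ meet $\Gamma_u$. Let $l_k$ be the length of $x(\Gamma_{u+2k\lambda})$, $k\in\mathbb{Z}$. Every point of $\Gamma_u$ is joined to $\Gamma_{u+2k\lambda}$ by a walk in $\Gamma$. If some $l_k$ were zero, the two lines through $p$ would therefore be joined by a walk in $\Gamma$, contrary to (W1). Hence all $l_k>0$. Also $\sum l_k\le2|I|$.

For all but finitely many $v$, the set $\Gamma_v$ lies inside a segment of $\Gamma$ on which $t$ is not constant. By (2.1), this segment is neither horizontal nor vertical. The logarithm of its absolute slope is a step function $\varphi(v)$. With $\psi(v)=\varphi(-v)-\varphi(v+2\lambda)$ we have
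\begin{equation*}
\log l_{k+1}-\log l_k=\psi(u+2k\lambda)
\end{equation*}
for all but finitely many $k$. Let $q$ be a denominator of a continued fraction convergent of $\lambda$. The Denjoy--Koksma inequality \cite{He} says that the sum of $\psi$ over any $q$ consecutive points of an orbit differs from $q$ times its mean by at most its total variation. Hence $\log l_q+\log l_{-q}$ is bounded along these $q$. This contradicts $\sum l_k<\infty$.
\end{proof}

\textbf{Lemma 2.4.} \textit{Assume all balanced measures of the standard selection are carried by $T$. Then there is a finite set of legs of $\Gamma$, no two of which are separated on $\Gamma$ by the ends of a chord, that contains a leg in each quarter and both legs at two of the marked points.}

\begin{proof}
\textit{Step 1.} Call a line through a point of $T$ a $T$-line. Let $z\in Z\setminus T$. One of the lines through $z$ has no marked point in its component of $\mathcal{F}-z$. Start an infinite regular walk from $z$ along this line. Such a walk can stand still only at a marked point. Therefore it moves away from $z$ in the forest, and none of its later points lies on a $T$-line.

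By Lemma 2.2, the walk has arbitrarily long stretches in every neighborhood of $T$. In a small neighborhood its points lie on nonflat legs based in $T$, and consecutive legs are distinct and share a ray. A stretch thus traces a path without backtracking in a finite subgraph of $\mathcal{G}$. By Lemma 2.1, a long such path goes twice around a cycle.

Let $\mathcal{C}$ be the finite set of cycles, with legs based in $T$, around which some regular walk goes twice. We have shown that $\mathcal{C}$ is nonempty, and that each walk considered above enters the basin of a member of $\mathcal{C}$, however small the basins are chosen.

\textit{Step 2: for some $\gamma\in\mathcal{C}$, every leg of $Z$ projecting onto a ray of $\gamma$ belongs to $\gamma$.} Suppose instead that each $\gamma\in\mathcal{C}$ has an extra leg of $Z$ at some ray $r_\gamma$. Every ray onto which a leg of $Z$ projects is covered by at least two legs of $\Gamma$. So we can leave $\gamma$ by the extra leg and continue along legs of $\Gamma$ without backtracking. By Lemma 2.1, we never meet a flat leg or repeat a ray. Hence we reach a first leg whose base $z_\gamma$ is not in $T$.

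We arrive at $z_\gamma$ along a $T$-line, so Step 1 applies to the other line through it. Continue the path with legs of the selection, chosen so that their bases form a regular walk. These legs are nonflat, again by Lemma 2.1. Take all basins so small that the corresponding pieces of legs stay away from the points $z_\gamma$. By Step 1, the bases eventually reach a value in the basin of some $\gamma'\in\mathcal{C}$.

For a small $\varepsilon$, common to all $\gamma$, transport along this finite path maps the closed interval $[0,\varepsilon]$ of $r_\gamma$ continuously into that basin. Follow it by sufficiently many contracting turns around $\gamma'$, stopping at $r_{\gamma'}$. We obtain a continuous map from $[0,\varepsilon]$ on $r_\gamma$ into $(0,\varepsilon]$ on $r_{\gamma'}$.

The map $\gamma\mapsto\gamma'$ has a periodic orbit. The corresponding composition has a fixed point in $(0,\varepsilon]$, which gives a closed walk. Every leg used is based in $T$, or at some $z_\gamma$, or off the $T$-lines. Legs of the second kind do occur, and they are always traversed away from the $T$-line. This contradicts (W1).

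\textit{Step 3.} Take $\gamma$ as in Step 2. If no leg of $\gamma$ lay on $\Gamma$, its legs would alternate between the tails of $w,e$ and those of $n,s$, and their bases would violate (W1). If one leg lies on $\Gamma$, each of its rays is covered by a second leg of $\Gamma$, which belongs to $\gamma$. Thus all legs of $\gamma$ lie on $\Gamma$.

By regularity, each ray of $\gamma$ on the $x$-axis joins a leg of $U$ to a leg of $D$, and each ray on the $y$-axis joins a leg of $L$ to a leg of $R$. So $\gamma$ has equally many legs on $U$ and $D$, and equally many on $L$ and $R$. It follows that opposite quarters contain equally many legs.

The bases form a closed walk, which spans a finite subtree of $\mathcal{F}$ with at least two leaves. At a leaf, two consecutive legs have the same base. This base is $w$ or $e$ for a vertical leaf, and $n$ or $s$ for a horizontal one. Hence $\gamma$ contains both legs at two marked points. In particular it meets two adjacent quarters, and therefore all four.

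Finally, the line corresponding to a small value on a ray of $\gamma$ meets $Z$ in just two points, one on each adjacent leg. They divide $\Gamma$ into two arcs lying on opposite sides of the line, and no chord joins these arcs. So no chord separates consecutive legs of $\gamma$, and hence none separates any two of them.
\end{proof}

In the situation of Lemma 2.3, we can choose a point in each quarter outside the finitely many null arcs cut off by chords. If there are no chords, any unmarked points will do. The two lemmas therefore give the following.

\bigskip

\textbf{Corollary 2.5.} \textit{For every frame in an admissible drawing there is a set $\Lambda\subset\Gamma$, free of marked points and ends of chords, that meets each quarter and is not separated by the ends of any chord. If the drawing is polygonal, $\Lambda$ can be chosen to accumulate from both sides at two of the marked points.}

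\bigskip

\begin{center}
{\large \textbf{3. Graph theoretic results}}
\end{center}

To use Corollary 2.5 we must find frames. Let $H$ be a connected subgraph of an admissible drawing $X$. Consider $k\le4$ distinct points of $H$ and disjoint arcs in $X$, called \textit{hairs}, that start at these points and otherwise avoid $H$. A hair may be a single point. Let $Y$ be the union of $H$ and the hairs. The points are \textit{exposed} if the hairs can be chosen so that their ends can be assigned to $k$ different sides of the bounding rectangle of $Y$, each end lying on its side. Such an assignment remains valid for any closed subset of $Y$ containing the ends. Four exposed points of a 2-connected $H$ give a frame in $Y$, in which $\Gamma$ is the outer cycle of $H$ and $Z=H$.

\bigskip

\textbf{Lemma 3.1.} \textit{Let $k\le3$ points of a 2-connected $H$ be exposed. Then either another point of $H$ can be added to them, or one of them has degree two in $H$ and can be split. Splitting means deleting a small open arc around the point, so that the two new endpoints and the other $k-1$ points are exposed in the remaining graph.}

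\begin{proof}
Assume no point can be added. By compactness, we may shorten the hairs until no further shortening is possible. Call a side \textit{free} if some valid assignment does not use it. Every point of $Y$ on a free side is the end of a hair, since otherwise we could add a point or shorten a hair. This end is assigned to an adjacent side, so it is a corner. Reassigning it shows that the adjacent side is free too.

There are at most three ends. Hence there are consecutive sides $\Sigma_0,\dots,\Sigma_m$, $1\le m\le3$, whose union meets $Y$ exactly in the corners $c_i=\Sigma_{i-1}\cap\Sigma_i$. In particular, $c_1$ is the only point of $Y$ on $\Sigma_0$. If its hair were nondegenerate, we could shorten it slightly and assign its new end to the side replacing $\Sigma_0$, with $c_i$ assigned to $\Sigma_i$ for $i\ge2$. So $c_1\in H$, and likewise $c_m\in H$.

If $m\ge2$, the corners $c_i$ have at least $m+2$ legs in $Y$. These project onto the $m+1$ rays pointing inward from the sides $\Sigma_i$, contrary to Lemma 2.1. Thus $m=1$. By the same lemma $c_1$ has exactly two legs in $Y$, and they are nonflat because $c_1$ is the only point of $Y$ on its two sides. Say $c_1=(0,0)$ is the lower left corner, and delete the part with $x<\varepsilon$. For small $\varepsilon$, the upper new endpoint is leftmost and the lower one is lowest.
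\end{proof}

A \textit{3-cut} is a partition of the vertices of a graph into two \textit{sides} joined by exactly three edges. In a 3-connected cubic graph each side has an odd number of vertices. A side with more than one vertex has no bridge, and so spans a 2-connected subgraph.

\bigskip

\textbf{Proposition 3.2.} \textit{Let $G$ be a 3-connected cubic graph, and let one side of each 3-cut be declared small. If $G$ has an admissible drawing, then at most five small sets cover all but at most one vertex. If $G$ has an admissible polygonal drawing, then at most three small sets cover all but at most three vertices.}

\begin{proof}
Suppose the relevant conclusion fails. Then every single vertex is small. Call a subgraph \textit{large} if it is $G$, or $G-f$ for an edge $f$, or $G-S$ for a small set $S$. Large subgraphs are 2-connected. The vertices of degree two in a subgraph will be called its \textit{ports}. Choose a minimal large subgraph $H$ whose ports are exposed. One exists because $G$ has no ports.

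Starting from the ports, apply Lemma 3.1 until there are four exposed points. If $H=G$, no split occurs, since it would expose the ports of some $G-f$. If $H=G-f$, no port $v$ is split, since this would expose the ports of $G-v$. So a split can occur only at the last step. If there is none, put $H'=H$. Otherwise obtain $H'$ from $H$ by deleting the split port, or the edge containing the split point. Thus $H'$ contains all vertices of $G$ except at most one small set and one further vertex.

After a split, $H'$ is connected and has four missing half-edges, each continued by a hair. Suppose it has a bridge. By 3-connectivity, each of the two parts has two of the missing half-edges, and is a side of a 3-cut. They cannot both be small, since the conclusion would then hold. So one of them spans a large subgraph properly contained in $H$. Its ports are exposed by its two hairs and by a path through the bridge to a hair of the other part. This contradicts minimality.

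In all cases, then, $H'$ is 2-connected and has four exposed points that include all its ports. Apply Corollary 2.5, and cut $H'$ at a finite subset of $\Lambda$ meeting every quarter. The resulting pieces correspond to the arcs into which $\Gamma$ is cut, and each has at most one marked point. The two ends of a piece can be prolonged along $\Gamma$ to two different marked points outside the piece, and then along their tails.

A piece without a port is attached to the rest of $G$ by at most two edges. If it contained a vertex, it would contain all vertices, so that $H=G$, and the prolongations would expose the ports of some $G-f$. Hence such a piece has no vertices.

The vertices of a piece with a port form a side of a 3-cut. This side is small. Otherwise it would span a large subgraph properly contained in $H$, with ports exposed by its tail and the two prolongations. Thus at most four small sets cover the vertices of $H'$. In the polygonal case we may also cut so close to two marked points that their pieces contain at most one vertex each. In both cases the conclusion holds after all.
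\end{proof}

We turn to constructions. A \textit{tripole} is a graph with three pendant edges, whose free ends are its \textit{terminals}, defined recursively as follows. The tripod $K_{1,3}$ is a tripole. Given three tripoles, glue one terminal of each to one terminal of each of the other two. The result, called their \textit{ring}, is a tripole. We count only vertices of degree three.

To \textit{truncate} a vertex of degree three is to replace it by a triangle. The tripoles are exactly the graphs obtained from the tripod by truncations.

\bigskip

\textbf{Lemma 3.3.} \textit{Let $G$ be a connected planar graph with degrees at most three and with no subdivision of the cube.}

\textit{1) If $G$ is cubic and 3-connected, then each side of each 3-cut, with the cut edges attached as pendant edges, is a tripole.}

\textit{2) In every case, $G$ is homeomorphic to a subset of a tripole.}

\begin{proof}
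Let $\mathcal{K}$ be the class of graphs obtained from $K_4$ by truncations. For $K\in\mathcal{K}$ and any vertex $v$, the graph $K-v$, with three pendant edges retained, is a tripole. Indeed, this is clear for $K_4$. Let $K$ arise by truncating $u$ in $K'$. If $v$ is outside the new triangle, $K-v$ is a truncation of $K'-v$. Otherwise it is the ring of $K'-u$ and two tripods. Consequently, if $K_1,K_2\in\mathcal{K}$, then gluing the terminals of $K_1-v_1$ to those of $K_2-v_2$ in any order gives a member of $\mathcal{K}$.

1) The dual of $G$ is a simple planar graph. It has no octahedron minor, since otherwise $G$ would have a cube minor and hence a subdivided cube. By a theorem of Halin and Jung \cite{HJ}, a simple graph of minimum degree at least four has $K_5$ or the octahedron as a minor. So the dual has a vertex of degree three, and $G$ has a triangle. Unless $G=K_4$, contracting this triangle preserves the hypotheses. By induction, $G\in\mathcal{K}$. For a side with more than one vertex, apply this conclusion to the graph obtained by contracting the other side to a vertex.

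2) We show that some subdivision of $G$ is a subgraph of a member of $\mathcal{K}$. This property is unaffected by subdividing $G$, since truncation can insert an extra vertex into the path representing any edge. We use induction on the number of vertices of degree three.

Suppose one or two edges separate $G$ into two connected parts, each containing such a vertex. Contract either part to a point. By induction, the two resulting graphs have subdivisions in $K_1,K_2\in\mathcal{K}$, with the contracted points at vertices $v_1,v_2$. Glue $K_1-v_1$ to $K_2-v_2$ so that the corresponding edges match. If there is no such separation, suppress the vertices of degree two. Then $G$ is a 3-connected cubic graph, which lies in $\mathcal{K}$, or it is a theta graph or has at most one vertex of degree three. In the last two cases it embeds in $K_4$.

Finally, apply this result to $G$ with a pendant edge added. Its free end becomes a vertex $v$ of some $K\in\mathcal{K}$, and $G$ embeds in the tripole $K-v$.
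\end{proof}

Call a drawing of a tripole \textit{good} if it is admissible and its terminals can be assigned to three different sides of its bounding rectangle.

\bigskip

\textbf{Lemma 3.4.} \textit{If a tripole has a good drawing, then it has an admissible drawing in any axis-parallel rectangle, with any two prescribed terminals at any two prescribed adjacent corners and the third terminal on the opposite side. The same holds for polygonal drawings.}

\begin{proof}
We may reflect, rescale and interchange the coordinates. Let the terminals lie on the left, upper and right sides, and take a rectangle containing the drawing in its interior. Join the left terminal by a segment to its lower left corner, the upper terminal to its upper left corner, and the right terminal to either right corner.

An orthogonal measure vanishes on the new points of the third segment, since the vertical lines through them meet nothing else. It then vanishes on the second segment, by considering horizontal lines, and then on the first. So the new drawing is admissible. By the two choices and their mirror images, any terminal can be sent to the middle one of the three corners. Symmetries and rescaling finish the proof.
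\end{proof}

We can now prove the main results.

\bigskip

\textbf{Theorem 3.5.} \textit{Let $G$ be a finite graph with all degrees at most three. Then $G$ has a drawing $X$ such that $\mathcal{M}(\sigma ;W,\Theta )$ is dense in $C(X)$ if and only if $G$ contains no subdivision of $K_{3,3}$ and no subdivision of the cube.}

\begin{proof}
\textbf{Sufficiency.} By Kuratowski's theorem, $G$ is planar. Its components can be placed in rectangles with disjoint projections. By Lemma 3.3, it is enough to give a good drawing of every tripole. For the tripod, join $(0,0)$ to $(-1,0)$, $(0,1)$ and $(1,0)$. It remains to draw the ring of three tripoles that have good drawings.

Fix an irrational $\lambda\in(0,1)$ and consider the closed polygon
\begin{equation*}
\Pi=\{(|t|,\,1-|t-\lambda|):t\in\mathbb{R}/2\mathbb{Z}\}.
\end{equation*}
An orthogonal measure on $\Pi$ is odd under both reflections (2.2). It is therefore invariant under an irrational rotation, hence a multiple of Lebesgue measure, and hence zero.

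Let $w,n,e$ be the vertices with $t=0,\lambda,1$. Their orbits under (2.2) are disjoint, and each is an infinite bolt starting at its vertex. Let $O$ be their union. Choose continuous nondecreasing surjections $A,B:[0,1]\to[0,1]$ whose nondegenerate fibers lie exactly over the countable sets $x(O)$ and $y(O)$, respectively. Put $\Phi(x,y)=(A(x),B(y))$. The preimage $\Phi^{-1}(p)$ is a point for $p\in\Pi\setminus O$ and a rectangle $Q_p$ for $p\in O$.

In $\Phi^{-1}(\Pi)$, replace each $Q_p$ with $p\ne w,n,e$ by the diagonal whose slope has the same sign as that of $\Pi$ at $p$. The four sides of $\Pi$ become four strictly monotone arcs. They reach $Q_w$ at its right corners, $Q_n$ at its lower corners and $Q_e$ at its left corners. By Lemma 3.4, replace these three rectangles by admissible drawings of the given tripoles, with the appropriate terminals at those corners. We obtain a drawing $X$ of the ring, whose terminals lie on the left, upper and right sides of the unit square.

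Let $\mu$ be an orthogonal measure on $X$. No line meets both $X\cap\Phi^{-1}(O)$ and its complement in $X$, so the restriction of $\mu$ to this complement is orthogonal. There $\Phi$ is injective, and the image measure is orthogonal on $\Pi$. Hence this restriction vanishes.

Let $p_0,p_1,\dots$ be one of the three bolts, and let $m_j$ be the restriction of $\mu$ to $Q_{p_j}$. Consecutive measures $m_j,m_{j+1}$ have opposite projections on one axis. For $j\ge1$ both projections are injective on the diagonal carrying $m_j$. Thus $\|m_1\|=\|m_2\|=\cdots$, and all these norms are zero because $\mu$ is finite. Then $m_0$ is orthogonal on an admissible drawing, so it vanishes too. Hence $\mu=0$.

\smallskip
\textbf{Necessity.} The graph $K_{3,3}$ has no drawing. If $G$ contained a subdivided cube, the cube would have an admissible drawing. Every 3-cut of the cube has a side consisting of one vertex. Declare these sides small. By Proposition 3.2, the cube would have at most six vertices, whereas it has eight.
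\end{proof}

The curved edges in this proof cannot always be avoided.

\bigskip

\textbf{Theorem 3.6.} \textit{Let $G$ be a 3-connected cubic graph. Then $G$ has a polygonal drawing $X$ such that $\mathcal{M}(\sigma ;W,\Theta )$ is dense in $C(X)$ if and only if}

\textit{1) $G$ contains no subdivision of $K_{3,3}$ or of the cube, and}

\textit{2) its vertices cannot be partitioned into four sets, each of at least five vertices, with exactly one edge between any two of the sets.}

\begin{proof}
\textbf{Sufficiency.} We use two polygonal constructions.

\textit{(a) Joining adjacent sides.} Let an admissible drawing lie in $\{x\le0,\,y\le0\}$ and contain distinct points $(-a,0)$ and $(0,-b)$. Join them by segments to $c=(1,1)$. We claim that the result is admissible. Parametrize both segments affinely by $[0,1]$, starting at $c$. For an orthogonal measure $\mu$, let $F_1(u),F_2(u)$ be the $|\mu|$-measures of their parts with parameter in $(0,u)$. The lines $y>0$ and $x>0$ give
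\begin{equation*}
F_1(u)=F_2\Big(\frac{u}{1+b}\Big),\qquad F_2(u)=F_1\Big(\frac{u}{1+a}\Big),\qquad 0<u\le1.
\end{equation*}
Since $(1+a)(1+b)>1$, iteration gives $F_1=F_2=0$. There is no atom at $c$ either, and the claim follows.

\textit{(b) Joining two tripoles twice.} Take two tripoles with good polygonal drawings. By Lemma 3.4, draw the first in $[-2,-1]\times[\frac15,\frac25]$, with two terminals at $(-1,\frac15)$ and $(-1,\frac25)$. Join these by segments to $(0,0)$ and $(0,1)$, respectively. Do the same with the second tripole, interchanging $x$ and $y$. Add the segment from $(0,1)$ to $(1,0)$. The two unused terminals lie on the left and lower sides of the bounding rectangle.

Let $\mu$ be orthogonal on this drawing. It has no atoms at $(0,1)$ and $(1,0)$, and hence none at $(0,0)$. Let $m$ be the $y$-projection of its part in $\{x<0\}$. The last segment shows that the $x$-projection of its part in $\{y<0\}$ is the image of $m$ under $y\mapsto1-y$. The lines $-1<x<0$ and $-1<y<0$ therefore give
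\begin{equation*}
|m|\big((0,u)\big)=|m|\big((1-3u,1)\big),\qquad |m|\big((1-u,1)\big)=|m|\big((0,3u)\big),\qquad 0<u\le\tfrac15 .
\end{equation*}
By iteration, $m$ vanishes on $(0,\frac35)\cup(\frac25,1)=(0,1)$. So $\mu$ vanishes on the five open segments and is orthogonal on each of the two inserted drawings. Hence $\mu=0$.

Now apply (a) to the points $(0,1)$ and $(1,0)$ in (b), and attach at the new corner a segment going up and to the right. This is a good polygonal drawing of the ring of the two given tripoles and a triangle. Deleting one of the two segments added in (a) replaces the triangle by a tripod. By induction, a tripole has a good polygonal drawing provided that every ring in its construction has a member with at most three vertices.

Choose a 3-cut of $G$, with at least five vertices on both sides if possible. By Lemma 3.3, both sides are tripoles. Suppose a ring in the construction of either has three members with at least five vertices each. Then $G$ has a 3-cut with at least five vertices on both sides, so the chosen cut is of this kind. The three members and the rest of $G$ then violate 2). Since tripoles have an odd number of vertices, both sides have good polygonal drawings. Join them twice by (b), and join the remaining terminals by (a). This gives an admissible polygonal drawing of $G$.

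\smallskip
\textbf{Necessity.} Condition 1) follows from Theorem 3.5. Suppose $V_1,\dots,V_4$ is a partition as in 2), and let $S$ be a side of a 3-cut. For each $i$, one of the four intersections of $S$ or its complement with $V_i$ or its complement is empty. Otherwise submodularity of the cut size and 3-connectivity would make all four of them sides of 3-cuts. They would all have odd size, and $S$ would have even size, which is impossible.

So either $S$ or its complement lies in some $V_i$, or else $S$ is the union of two parts. The latter gives a cut with four edges. Hence every 3-cut has a side contained in a part. Declare that side small. Any three small sets miss a whole part, and therefore at least five vertices. This contradicts Proposition 3.2.
\end{proof}

\textbf{Examples.}

(1) Truncation does not create a subdivided cube, because such a subdivision has at most one branch vertex in the new triangle and survives its contraction. So $K_4$, the triangular prism and the truncated tetrahedron have polygonal drawings on which $\mathcal{M}(\sigma ;W,\Theta )$ is dense.

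(2) The square grid with $4\times4$ vertices contains a subdivided cube. So does every 3-connected cubic planar graph without triangles, by the proof of Lemma 3.3. The networks are not dense on any drawing of these graphs.

(3) Truncate all vertices of $K_4$, and then one vertex of each of the four triangles. The resulting graph has 20 vertices. It has a drawing on which the networks are dense, but no polygonal one.

\bigskip

\textbf{Remark.} The cube is an obstruction for graphs of any degree, and Lemma 2.1 excludes vertices of degree five or more. We have not classified graphs with vertices of degree four. The necessity proofs use the assumption that edges consist of finitely many monotone arcs. We do not know whether a plane copy of the cube with infinitely oscillating edges can be admissible.

\begin{thebibliography}{99}

\bibitem{ALM} L. Alsed\`a, J. Llibre and M. Misiurewicz, \textit{Combinatorial Dynamics and Entropy in Dimension One}, 2nd ed., World Scientific, 2000.

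\bibitem{D} A. Denjoy, Sur les courbes d\'efinies par les \'equations diff\'erentielles \`a la surface du tore, \textit{J. Math. Pures Appl.} 11 (1932), 333--375.

\bibitem{GLP} D. Gaboriau, G. Levitt and F. Paulin, Pseudogroups of isometries of $\mathbb{R}$ and Rips' theorem on free actions on $\mathbb{R}$-trees, \textit{Israel J. Math.} 87 (1994), 403--428.

\bibitem{HJ} R. Halin and H. A. Jung, \"Uber Minimalstrukturen von Graphen, insbesondere von $n$-fach zusammenh\"angenden Graphen, \textit{Math. Ann.} 152 (1963), 75--94.

\bibitem{He} M. R. Herman, Sur la conjugaison diff\'erentiable des diff\'eomorphismes du cercle \`a des rotations, \textit{Publ. Math. IH\'ES} 49 (1979), 5--233.

\bibitem{IS} V. E. Ismailov and E. Sava\c{s}, Measure theoretic results for approximation by neural networks with limited weights, \textit{Numer. Funct. Anal. Optim.} 38 (2017), 819--830.

\bibitem{JK} P. Jaming and K. Kellay, A dynamical system approach to Heisenberg uniqueness pairs, \textit{J. Anal. Math.} 134 (2018), 273--301; arXiv:1312.6236.

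\bibitem{J} F. John, The Dirichlet problem for a hyperbolic equation, \textit{Amer. J. Math.} 63 (1941), 141--154.

\bibitem{Ku} V. Kurlin, Basic embeddings into a product of graphs, \textit{Topology Appl.} 102 (2000), 113--137.

\bibitem{LLPS} M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken, Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, \textit{Neural Networks} 6 (1993), 861--867.

\bibitem{MO} D. E. Marshall and A. G. O'Farrell, Approximation by a sum of two algebras. The lightning bolt principle, \textit{J. Funct. Anal.} 52 (1983), 353--368.

\bibitem{RZ} D. Repov\v{s} and M. \v{Z}eljko, On basic embeddings into the plane, \textit{Rocky Mountain J. Math.} 36 (2006), no. 5.

\bibitem{Sa} R. Sacksteder, Foliations and pseudogroups, \textit{Amer. J. Math.} 87 (1965), 79--102.

\bibitem{Sk} A. Skopenkov, A description of continua basically embeddable in $\mathbb{R}^2$, \textit{Topology Appl.} 65 (1995), 29--48; see also the survey arXiv:1003.1586.

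\bibitem{St} Y. Sternfeld, Hilbert's 13th problem and dimension, \textit{Lecture Notes in Math.} 1376, Springer, 1989, 1--49.

\end{thebibliography}

\end{document}
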